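\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{cond}{Condition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M_1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\epsilon}
\newcommand{\tmax}{\theta_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Exponential Error Rates for Hypergraph Community Detection\\ by Regularized Tensor Power Iteration}
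\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor-SCORE is a spectral method for finding communities in a hypergraph with heterogeneous degrees. Ke, Shi and Xia, who introduced it, proved a polynomial error rate under the degree-corrected block model for hypergraphs, for average degrees much larger than $\log^2n$. They conjectured that the rate is exponential, without any refinement step.

We prove this conjecture for the unmodified algorithm. The error is bounded by a multiple of $\sum_i\exp(-cs_i)$, where $s_i$ is the signal-to-noise ratio of node $i$. Our signal condition has no logarithmic factor, so it covers weak signals and bounded average degrees. When the number of communities is fixed, the core tensor is positive and the largest degree parameter is comparable to the average, we also find the exact exponent of every node, with matching upper and lower bounds. This gives the exact recovery threshold of the algorithm, and the exponent is minimax optimal up to a constant factor. The main tool is a row-wise expansion of regularized tensor power iteration for sparse Bernoulli tensors.
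\end{abstract}

\section{Introduction}
Many networks record interactions among groups of nodes, such as the authors of a paper or the sponsors of a bill. These networks are hypergraphs. Their degrees usually vary from node to node, and replacing each group by a clique can erase the community structure.

Ke, Shi and Xia \cite{KSX} addressed both issues. They introduced the degree-corrected block model for hypergraphs (hDCBM) and the method Tensor-SCORE. The method estimates a singular subspace of the adjacency tensor by regularized higher-order orthogonal iteration (reg-HOOI), applies the SCORE normalization \cite{Jin}, and runs $k$-means. In the simplest setting, with average degree $d^*\gg\log^2n$, their main theorem bounds the fraction of misclustered nodes by $O(\log n/d^*)$. In their concluding section they conjecture that the same algorithm has an exponential rate. They identify the missing ingredient as a row-wise large deviation bound for the output of reg-HOOI.

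This paper supplies such a bound. Table~\ref{tab} shows what it gives in the simplest setting.

\begin{table}[h]
\centering
\caption{Guarantees for Tensor-SCORE from a warm start, for a fixed positive core tensor of full rank and comparable degrees.}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
& \cite[Theorem 1]{KSX} & This paper\\ \hline
Average degree required & $d^*\gg\log^2n$ & $d^*\ge C$\\
Fraction misclustered & $O(\log n/d^*)$ & $O(e^{-cd^*})$\\
Exact recovery guaranteed when & $d^*\ge Cn\log n$ & $d^*\ge C\log n$\\
Matching lower bound & none & same constant in the exponent\\ \hline
\end{tabular}
\end{table}

There are two obstacles. Each iterate depends nonlinearly on all hyperedges, so it cannot be treated as independent of the row under study. Also, in a sparse hypergraph, a few nodes of unusually high degree spoil the norm bounds that make the iteration contract. The regularization already present in reg-HOOI resolves the second problem. Because the rows of the iterates are bounded, high-degree nodes change each step by an exponentially small amount. The algorithm therefore follows an auxiliary iteration on a trimmed noise tensor. We show that this auxiliary iteration contracts the distance between any two nearby inputs, with no loss from the condition number. Its fixed point does not depend on the initialization and can be studied by leaving out one node.

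\subsection{Related works}
For graphs, Abbe, Fan, Wang and Zhong \cite{AFWZ} used a leave-one-out argument to prove exponential rates for spectral clustering at logarithmic degrees. Jin, Ke and Luo \cite{JKL} obtained a node-wise exponential rate for SCORE. Zhang \cite{Zhang} found the exact exponent of spectral clustering in sparse block models without degree correction, for an algorithm that first removes high-degree nodes. The minimax rate under degree correction was studied in \cite{GMZZ}. We borrow the leave-one-out idea from \cite{AFWZ}. Combining it with row truncation is due to \cite{Zhang}, and neighbors of high-degree nodes are set aside in a way similar to ours in \cite{Zhou}.

For hypergraphs without degree correction, optimal rates and recovery thresholds are attained by likelihood refinement \cite{CLW,ZT,DW}. Gaudio and Joshi \cite{GJ} analyze an unrefined spectral method on the projected graph, for two symmetric communities. With degree correction, the closest result is that of Deng, Xu and Ying \cite{DXY}. They prove exact recovery at logarithmic degrees from the projected graph, assuming that its mean has rank $K$ and condition number $O(\sqrt{\log n})$. Below their exact recovery condition, their error bound is polynomial.

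For tensors, Agterberg and Zhang \cite{AZ} proved a row-wise bound for unregularized HOOI under independent sub-Gaussian noise, also by a leave-one-out argument. Hu and Wang \cite{HW} obtained exponential rates in degree-corrected tensor block models by iterative refinement. Bounds in terms of the sub-Gaussian norm do not reach hypergraphs of bounded or logarithmic degree. Sharp bounds on the spectral norm of sparse random tensors were found recently \cite{LP,ZZ}. For hyperedges of order $m$, that norm falls below the signal only beyond about $n^{m/2}$ hyperedges. Following \cite{KSX}, we work with the incoherent norm of \cite{YZ}. We bound it by the Kahn--Szemer\'edi method \cite{FKS,FO}, which was applied to trimmed graph projections in \cite{DWZ}.

\subsection{Our contributions}
\begin{itemize}
\item Theorem~\ref{thm:rate} proves the conjectured exponential rate, down to bounded average degree. The initial estimate may depend on the data in any way and needs only constant overlap with the true subspace.
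\item Theorem~\ref{thm:exact} determines the exact exponent, without symmetry assumptions across communities. Proposition~\ref{prop:lower} shows that its order is minimax optimal.
\item Theorem~\ref{thm:row} gives the row-wise expansion of reg-HOOI. Theorem~\ref{thm:conc} gives a bound on the trimmed incoherent norm with no logarithmic factor.
\end{itemize}
Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:theory} states the results and compares assumptions with \cite{KSX}. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{The hDCBM and Tensor-SCORE}\label{sec:model}
Fix $m\ge2$ and put $q=m-1$. For a symmetric $m$-way tensor $\N$, let $\M(\N)$ be its mode-1 matricization and $\N(x_1,\dots,x_m)$ its multilinear form. For a matrix $U$, let $U_i$ be its $i$th row, $\sigma_k(U)$ its $k$th singular value, $\|U\|$ its operator norm, and $U^{\otimes q}$ its $q$-fold Kronecker power.

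\subsection{The model}
The $n$ nodes are divided into communities $V_1,\dots,V_K$, with $K\ge2$. Node $i$ has label $z_i$ and degree parameter $\theta_i>0$. Let $\cP$ be a nonnegative symmetric $m$-way tensor of dimension $K$ with $\cP(k,\dots,k)=1$, and put
\[
\Q(i_1,\dots,i_m)=\cP(z_{i_1},\dots,z_{i_m})\,\theta_{i_1}\cdots\theta_{i_m}.
\]
Each set of $m$ distinct nodes is a hyperedge independently, with probability given by $\Q$. The adjacency tensor $\A$ is symmetric and vanishes when an index is repeated. Write $\diag(\Q)=\Q-\E\A$ and $\W=\A-\Q$. For $\bj\in[n]^q$, let $\theta_\bj$ be the product of its degree parameters and $z_\bj$ its tuple of labels.

Let $\Pi$ be the $n\times K$ membership matrix and $\Theta=\diag(\theta)$. Put $d_k=\|\theta\|^{-1}(\sum_{i\in V_k}\theta_i^2)^{1/2}$ and $D=\diag(d_1,\dots,d_K)$. Let $\kappa_1\ge\dots\ge\kappa_K$ and $u_1,\dots,u_K$ be the singular values and left singular vectors of $G=D\M(\cP)D^{\otimes q}$. The matrix $\|\theta\|^{-1}\Theta\Pi D^{-1}$ has orthonormal columns. Hence, as in \cite[Lemma 3.1]{KSX},
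\begin{equation}\label{svd}
\M(\Q)=\Xi\Lambda H^\top(\Xi^{\otimes q})^\top,\qquad
\Xi=[\xi_1,\dots,\xi_K]=\|\theta\|^{-1}\Theta\Pi D^{-1}[u_1,\dots,u_K],
\end{equation}
where $\Lambda=\|\theta\|^m\diag(\kappa_1,\dots,\kappa_K)$ and $H\in\R^{K^q\times K}$ has orthonormal columns. When $u_1$ is positive,
\[
\Xi_i=\xi_1(i)\,(1,v_{z_i}),\qquad v_k=(u_2(k),\dots,u_K(k))/u_1(k).
\]

\subsection{The algorithm}
Let $\clip(U)$ project each row of $U$ onto the Euclidean ball of radius $\delta$. Tensor-SCORE starts from a matrix $\hat\Xi^{(0)}\in\R^{n\times K}$ with orthonormal columns.
\begin{enumerate}
\item \emph{Reg-HOOI.} For $t=1,\dots,t_{\max}$, let $U$ hold the left singular vectors of $\clip(\hat\Xi^{(t-1)})$, and let $\hat\Xi^{(t)}$ hold the first $K$ left singular vectors of $\M(\A)U^{\otimes q}$. Call the last iterate $\hat\Xi=[\hat\xi_1,\dots,\hat\xi_K]$.
\item \emph{SCORE.} Let $\hat r_i$ be the projection of $(\hat\xi_2(i),\dots,\hat\xi_K(i))/\hat\xi_1(i)$ onto the ball of radius $T$. Put $\hat r_i=0$ if $\hat\xi_1(i)=0$.
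\item \emph{Clustering.} Minimize the $k$-means objective for $\hat r_1,\dots,\hat r_n$ with $K$ centers.
\end{enumerate}
The loss $\cL$ is the number of misclustered nodes, minimized over permutations of the labels.

\section{Statistical properties}\label{sec:theory}
We keep the regularity conditions of \cite{KSX}: $\kappa_K>0$, $\kappa_1>\kappa_2$, and for a constant $C_1$,
\begin{equation}\label{reg}
\begin{gathered}
\max_k|V_k|\le C_1\min_k|V_k|,\qquad \max_kd_k\le C_1\min_kd_k,\\
\|\cP\|_{\max}\le C_1,\qquad 0<\max_ku_1(k)\le C_1\min_ku_1(k).
\end{gathered}
\end{equation}
Let $\tmax$, $\theta_{\min}$ and $\bar\theta$ be the largest, smallest and average degree parameters. Write
\[
\kappa=\kappa_K,\quad \lambda=\kappa\|\theta\|^m,\quad w_i=\theta_i/\|\theta\|,\quad w=\max_iw_i,\quad \Delta=C_1n\tmax^2\|\theta\|_1^{m-2}.
\]
The signal-to-noise ratio of node $i$ is
\[
s_i=\kappa^2\theta_i\big(\|\theta\|^2/\tmax\big)^{m-1}=\kappa\lambda w_i/w^q,\qquad s_{\min}=\min_is_i .
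\]
The overall noise level is measured by
\[
\eta=\frac{w^{m-2}\sqrt\Delta}{\lambda}+\frac{w^2}{\kappa},\qquad
\rho_n=\eta+\frac{\kappa\eta+\eta^2}{\kappa_1-\kappa_2}.
\]
Neither $\eta$ nor $\rho_n$ involves $\theta_{\min}$.

\begin{cond}[Initialization]\label{cond}
$\sigma_K(\Xi^\top\hat\Xi^{(0)})\ge\omega$, for a constant $\omega\in(0,1]$.
\end{cond}
Let $\cI$ be the event that Condition~\ref{cond} holds. The condition in \cite{KSX} corresponds to $\omega>\sqrt{15}/4$. We use deterministic tuning parameters with
\begin{equation}\label{tune}
\delta=C_0w,\quad C_0\ge2C_1K/\omega,\qquad C_1\sqrt K\le T\le n,\qquad t_{\max}\ge\log n.
\end{equation}
For fixed $K$ and large $n$, this includes the choice in \cite[Theorem 1]{KSX}.

The positive constants $c,C$ depend only on $(m,K,C_0,C_1,\omega)$ and may change from line to line. In Theorems~\ref{thm:rate} and~\ref{thm:row} and their proofs, $C$ and $1/c$ are at most $(KC_0)^a$ for some $a=a(m,C_1,\omega)$. These two theorems therefore allow $K$ to grow.

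\subsection{Rate of convergence of Tensor-SCORE}
\begin{theorem}[Exponential rate]\label{thm:rate}
Assume \eqref{reg} and \eqref{tune}. There are $c,C>0$ such that, if $\rho_n\le c$, then
\begin{equation}\label{rate}
\E[\cL\,1_\cI]\le CT^2\sum_{i=1}^n\exp(-cs_i)+Cn^{-2}.
\end{equation}
\end{theorem}
Three comments explain the bound and its assumptions.
\begin{enumerate}
\item \emph{In terms of degrees.} Suppose $K$ is fixed, $\tmax\asymp\bar\theta$ and $\kappa_1-\kappa_2\asymp1$. Let $d_i^*$ be the expected degree of node $i$ and $d^*$ their average. Then
\[
s_i\asymp\kappa^2d_i^*,\qquad \rho_n\asymp(\kappa^2d^*)^{-1/2}+(n\kappa)^{-1}.
\]
So the theorem needs only $\kappa^2d^*\ge C$ and $n\kappa\ge C$. The threshold $T$ may be a constant. For the choice $T=\sqrt{K\log n}$ of \cite{KSX}, the factor $T^2$ is absorbed in the exponent once $s_{\min}\ge C\log\log n$. Recovery is exact once $\kappa^2\min_id_i^*\ge C\log n$. For strong signals, \cite{DXY} requires $\min_id_i^*\gtrsim(\tmax/\theta_{\min})\log n$.

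\item \emph{Comparison of rates.} Theorem 1 of \cite{KSX} gives $\cL\le Cnx_n$ when $Kx_n\log n\to0$. Here $x_n=\gamma_n^{-2}err_n^2$ in their notation, with $\gamma_n\le\min(\kappa,\kappa_1-\kappa_2)$. Their definition of $err_n$ and the inequality $\|\theta\|_1\ge n\theta_{\min}$ give
\[
x_n\ge\frac{\tmax^{m-1}\|\theta\|_1\log n}{\kappa^2n\theta_{\min}^2\|\theta\|^{2m-2}}\ge\frac{\log n}{s_{\min}}.
\]
Thus $e^{-cs_i}\le n^{-c/x_n}$ for every $i$. For fixed $K$ and $\rho_n\le c$, their sparsity condition already implies that Tensor-SCORE makes no errors on $\cI$, with probability tending to one.

\item \emph{Comparison of assumptions.} The proof of \cite[Theorem 1]{KSX} applies Theorem 4 of that paper. The hypothesis of that theorem forces the first term of $\eta$ to be $O((\log n)^{-(m+4)/2})$, whereas we need it to be a small constant. The second term of $\eta$ is at most $\sqrt{x_n}$. So for fixed $K$ and $\kappa_1-\kappa_2\asymp1$, the assumptions used there imply $\rho_n\to0$. If also $\tmax\asymp\bar\theta$, the assumptions listed in their Theorem 1 suffice on their own. The gap $\kappa_1-\kappa_2$ is of order one whenever the entries of $\cP$ are bounded below. When the gap vanishes, smallness of $\eta^2/(\kappa_1-\kappa_2)$ is an additional requirement. We have not optimized the powers of $K$, and do not claim to cover their whole range of growing $K$.
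\end{enumerate}

\subsection{The exact exponent and optimality}
For $k\ne l$, define
\[
\beta_{kl}=\big(\|v_l\|^2-\|v_k\|^2,\ 2(v_k-v_l)\big)^\top\in\R^K,\qquad
y^{kl}=\M(\Q)^\top\Xi\Lambda^{-2}\beta_{kl}\in\R^{n^q}.
\]
The vector $\beta_{kl}$ describes the $k$-means boundary between $v_k$ and $v_l$, because
\begin{equation}\label{bisect}
(1,r)\beta_{kl}=\|r-v_l\|^2-\|r-v_k\|^2 .
\end{equation}
Define the exponents
\[
J_{kl}=\sup_{t\ge0}\frac1{q!}\sum_{\bj\in[n]^q}\cP(k,z_\bj)\,\theta_\bj\big(1-e^{-ty^{kl}_\bj}\big),
\qquad I_i=\theta_i\min_{l\ne z_i}J_{z_il}.
\]

\begin{theorem}[Exact exponent]\label{thm:exact}
Fix $K$ and $C_0$, and assume \eqref{reg}, \eqref{tune} and $\PP(\cI)\to1$. Suppose that all entries of $\cP$ are at least $1/C_1$, and that
\[
\tmax\le C_1\bar\theta,\quad \tmax\to0,\quad n\kappa\to\infty,\quad s_{\min}\to\infty,\quad T\to\infty,\quad \log T=o(s_{\min}).
\]
Then $I_i\asymp s_i$ uniformly in $i$. For every fixed $\alpha\in(0,1)$, with probability tending to one,
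\[
\Big\lfloor\sum_{i=1}^ne^{-(1+\alpha)I_i}\Big\rfloor\ \le\ \cL\ \le\ \sum_{i=1}^ne^{-(1-\alpha)I_i}.
\]
\end{theorem}
Here $s_{\min}$ may diverge arbitrarily slowly, and $\tmax/\theta_{\min}$ may be unbounded. The theorem also locates the exact recovery threshold of Tensor-SCORE. With probability tending to one, recovery is exact if the right-hand sum is below one for some fixed $\alpha$, and fails if the left-hand sum is at least one for some fixed $\alpha$.

Let $\cP_p$ denote the core tensor that equals $1$ when all its indices agree and $p$ otherwise, where $p\in[1/C_1,1)$ may depend on $n$.

\begin{corollary}[The symmetric model]\label{cor}
Let $\cP=\cP_p$, $|V_k|=n/K$ and $\theta_i^m=a_n$ for all $k,i$. Then the exponent in Theorem~\ref{thm:exact} is
\[
I_i=\frac{(n/K)^{m-1}}{(m-1)!}\,a_n(1-\sqrt p)^2 .
\]
\end{corollary}
This is the minimax exponent, which \cite{CLW} attains by refinement. In general we do not claim that the constant in $I_i$ is the best among all estimators. Its order is, by the following standard argument (compare \cite{GMZZ}).

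\begin{proposition}[Minimax lower bound]\label{prop:lower}
Fix $K$, let $\cP=\cP_p$, and let $\tmax\le\min(1/2,C_1\bar\theta)$. For large $n$ there is a family of labelings, each satisfying \eqref{reg} with a constant depending only on $(m,K,C_1)$, with the following property. Every estimator, even one that knows $\theta$ and $\cP$, has $\E\cL\ge c\sum_ie^{-Cs_i}$ for some labeling in the family.
\end{proposition}

\subsection{Initialization}
Any initialization satisfying Condition~\ref{cond} may be used, including those of \cite{KSX} in their ranges of validity. When the graph projection is informative, the trimmed projection (see \cite{DWZ}) works down to bounded degrees. Delete every hyperedge that contains a node of degree above $41\Delta$, and call the resulting tensor $\A^\circ$. Let $\hat\Xi^{(0)}$ hold the first $K$ singular vectors of the matrix $\A^\circ(\cdot,\cdot,\mathbf1,\dots,\mathbf1)$. Put $\Omega=\Q(\cdot,\cdot,\mathbf1,\dots,\mathbf1)$.

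\begin{proposition}\label{prop:init}
Assume \eqref{reg} and $\tmax\le C_1\bar\theta$. If $\sigma_K(\Omega)\ge C(\sqrt\Delta+\Delta/n)$ for a large enough $C$, then Condition~\ref{cond} holds with $\omega=1/2$ with probability at least $1-n^{-5}-e^{-40\Delta}$. With this initialization, Theorem~\ref{thm:rate} holds for $\E\cL$ itself.
\end{proposition}

\subsection{Row-wise analysis of reg-HOOI}
We approximate $\hat\Xi$ by a matrix that is linear in the data:
\[
X=\M(\A)\M(\Q)^\top\Xi\Lambda^{-2}=\Xi+\M(\W)\Xi^{\otimes q}H\Lambda^{-1}.
\]
Each row $X_i$ is a sum of independent contributions from the hyperedges containing $i$. Let $O$ minimize $\|\Xi^\top\hat\Xi O-I_K\|$ among orthogonal matrices of the block form $\diag(\pm1,O')$. Replacing $\hat\Xi$ by $\hat\Xi O$ applies one orthogonal map to all the $\hat r_i$, so it does not change the clustering.

\begin{theorem}[Row-wise expansion]\label{thm:row}
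Assume \eqref{reg} and \eqref{tune}. There are $c,C>0$ such that for all $\eps\in(0,1]$ and $b>0$, if $\rho_n\le c\eps e^{-Cb/\eps}$, then
\[
\E\Big[1_\cI\cdot\#\big\{i:\|(\hat\Xi O-X)_i\|>\eps w_i\big\}\Big]\le C\eps^{-2}e^b\sum_{i=1}^ne^{-bs_i}+n^{-4}.
\]
\end{theorem}
When $\rho_n\to0$, the constant $b$ can be as large as we wish. The remainder is then negligible on the scale of the large deviations of $X_i$, which is what Theorem~\ref{thm:exact} requires. The proof uses the following inequality.

\begin{theorem}[Concentration after trimming]\label{thm:conc}
Consider an $m$-uniform hypergraph with independent hyperedges. Let $d\ge1$, and suppose that every pair of distinct nodes lies in at most $d/n$ hyperedges in expectation. With probability at least $1-n^{-5}$,
\[
|(\A-\E\A)(x_1,\dots,x_m)|\le C_m\sqrt d\,\|x_1\|\|x_2\|\prod_{r=3}^m\|x_r\|_\infty
\]
for all $x_1,\dots,x_m\in\R^n$ such that $x_1$ and $x_2$ vanish at the nodes of degree above $d$. The constant $C_m$ depends only on $m$.
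\end{theorem}

\section{Conclusion}\label{sec:concl}
Tensor-SCORE has an exponential error rate without refinement, and this remains true at bounded average degree. Its row regularization makes it unnecessary to remove high-degree nodes during the power iteration.

Two questions remain. When $\tmax/\bar\theta$ is unbounded, $s_i$ can be much smaller than $\kappa^2d_i^*$, and we have not determined the exact exponent in that regime. It would also be useful to find the sharp dependence on $K$.

\appendix
\section{Proofs of the clustering results}
Theorems~\ref{thm:row} and~\ref{thm:conc} are proved in Appendix~\ref{app:B}, which uses only Section~\ref{sec:prelim} from this appendix.

\subsection{Preliminary bounds}\label{sec:prelim}
By \eqref{reg}, $d_k$ and $u_1(k)$ lie in $[1/(C_1\sqrt K),1]$. The rows of $[u_1,\dots,u_K]$ are orthonormal, so for $k\ne l$,
\begin{equation}\label{geom}
\|\Xi_i\|\le C_1\sqrt Kw_i,\qquad \xi_1(i)\ge cw_i,\qquad \|v_k\|\le C_1\sqrt K,\qquad \|v_k-v_l\|\ge1.
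\end{equation}
We have $\kappa_1\le\|G\|_F\le C_1$ and $\|\theta\|^2\le\tmax\|\theta\|_1$. These give $\lambda/w^{m-2}\le\Delta/(nw^2)$ and
\begin{equation}\label{sizes}
s_i\le C\Delta,\qquad 1\le nw^2\le\eta\sqrt\Delta,\qquad w^2\le C_1\eta .
\end{equation}
In particular, $n$ and $\Delta$ are large when $\eta$ is small.

Each pair of nodes lies in at most $\Delta/n$ hyperedges in expectation, and $\sum_\bj\Q(i,\bj)\le\Delta$. A sum $S$ of independent Bernoulli variables with mean at most $\mu$ satisfies
\begin{equation}\label{chern}
\PP(S\ge t)\le(e\mu/t)^t\qquad(t\ge\mu).
\end{equation}
Taking $t=L\Delta/2$, we get for $L\ge41$ and $\Delta\ge1$ that
\begin{equation}\label{degtail}
\PP(\deg(j)>L\Delta-1)\le e^{-L\Delta}.
\end{equation}

Call $U\in\R^{n\times K}$ \emph{flat} if $\|U\|\le1$ and $\max_i\|U_i\|\le2\delta/\omega$. The matrix $\Xi$ is flat. For a symmetric tensor $\N$, put $Z_\N(U)=\M(\N)U^{\otimes q}$.

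Summing over the position of a repeated pair of indices gives
\[
|\diag(\Q)(x_1,\dots,x_m)|\le C_1\sum_{r<r'}\Big(\sum_j\theta_j^2|x_r(j)x_{r'}(j)|\Big)\prod_{r''\ne r,r'}\langle\theta,|x_{r''}|\rangle .
\]
Hence, for unit vectors $x_r$ and flat $U$,
\begin{equation}\label{diag}
|\diag(\Q)(x_1,\dots,x_m)|\le Cw^2\|\theta\|^m\le C\eta\lambda,\qquad
\|Z_{\diag(\Q)}(U)_i\|\le C\eta\lambda w_i .
\end{equation}
For the second bound, take $x_1=e_i$ and let the other vectors be columns of $U$.

\begin{lemma}\label{lem:row}
Let $U,U'$ be deterministic and flat, with $\|U-U'\|_F\le h$. For $u>0$,
\[
\PP\big(\|Z_{\A-\E\A}(U)_i-Z_{\A-\E\A}(U')_i\|>u\lambda w_i\big)\le C\exp\{-cs_iu\log(1+u/h^2)\}.
\]
\end{lemma}
\begin{proof}
Each of the $K^q$ coordinates has the form $\sum_{e\ni i}(\A_e-\E\A_e)a_e$, where $e$ ranges over $m$-sets, $|a_e|\le B:=Cw^q$ and $\sum_ea_e^2\le Ch^2$. Its variance is at most $v:=C\|\theta\|^mw_iw^qh^2$. By Bennett's inequality, its absolute value exceeds $t$ with probability at most
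\[
2\exp\{-(t/2B)\log(1+tB/v)\}.
\]
For $t=K^{-q/2}u\lambda w_i$ we have $t/B\ge cus_i/\kappa$ and $tB/v\ge c\kappa u/h^2$. Since $\kappa\le C_1$, concavity gives $\log(1+c\kappa x)\ge c'\kappa\log(1+x)$. A union bound finishes the proof.
\end{proof}

Put $g_i=Z_{\A-\E\A}(\Xi)_i$. By \eqref{diag}, and by Lemma~\ref{lem:row} with $U'=0$,
\begin{equation}\label{lin}
\|X_i-\Xi_i-g_iH\Lambda^{-1}\|\le C\eta w_i,\qquad
\PP(\|g_i\|>u\lambda w_i)\le Ce^{-cs_iu\log(1+u)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}
We compute the $\hat r_i$ from $\hat\Xi O$. For a small $\eps>0$, let
\[
B_\eps=\{i:\|(\hat\Xi O-\Xi)_i\|>3\eps w_i\}.
\]
Apply Theorem~\ref{thm:row} with $b=\eps/C$ and \eqref{lin} with $u=\eps$. If $\rho_n\le c\eps$, we obtain
\begin{equation}\label{bad}
\E[1_\cI|B_\eps|]\le C\eps^{-2}\sum_ie^{-c\eps^2s_i}+n^{-4}.
\end{equation}
For $i\notin B_\eps$, \eqref{geom} shows that the ratio vector of node $i$ is within $C\eps$ of $v_{z_i}$. The ball of radius $T$ contains $v_{z_i}$, so also $\|\hat r_i-v_{z_i}\|\le C\eps$.

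Suppose that $T^2|B_\eps|\le\eps^2n$. The $k$-means objective at the centers $v_1,\dots,v_K$ is then at most $C\eps^2n+4T^2|B_\eps|\le C\eps^2n$. Each community has at least $cn$ nodes outside $B_\eps$, so each $v_k$ must have an optimal center within distance $C\eps$. The $v_k$ are $1$-separated. For small $\eps$ the centers can therefore be labeled so that
\begin{equation}\label{centers}
\max_k\|\hat v_k-v_k\|\le C\eps .
\end{equation}
Every node outside $B_\eps$ is then closest to its own center, and $\cL\le|B_\eps|$.

If instead $T^2|B_\eps|>\eps^2n$, then $\cL\le n\le\eps^{-2}T^2|B_\eps|$. So $\cL\le\eps^{-2}T^2|B_\eps|$ in both cases. Fix $\eps$ to be a small constant, and use \eqref{bad} and $T\le n$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
The entries of $GG^\top$ lie in a fixed compact subset of $(0,\infty)$. Perron's theorem and compactness give $\kappa_1-\kappa_2\ge c$. Also $\|\theta\|^2\asymp n\tmax^2$, so $\rho_n\le Cs_{\min}^{-1/2}+C/(n\kappa)\to0$. We first find the large deviations of the rows of $X$.

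\begin{lemma}\label{lem:ld}
We have $I_i\asymp s_i$. For every small enough fixed $\eps>0$ and all large $n$, uniformly in $i\in V_k$ and $l\ne k$, and for both signs,
\begin{align}
-\log\PP(X_i\beta_{kl}\le\pm\eps w_i)&=(1+O(\eps)+o(1))\,\theta_iJ_{kl},\label{ld1}\\
\PP(X_{i1}\le\eps w_i)&\le e^{-(1+c)I_i}.\label{ld2}
\end{align}
The constant $c$ and the constant in $O(\eps)$ do not depend on $\eps$.
\end{lemma}
\begin{proof}
\emph{The weights.} Put $\nu=\theta_i(n\tmax)^q\asymp s_i/\kappa^2$ and $x_\bj=\theta_\bj/\tmax^q\in(0,1]$. Then $\Q(i,\bj)\asymp\nu n^{-q}x_\bj$. For each $\tau\in[K]^q$,
\begin{equation}\label{mom}
\sum_{\bj:\,z_\bj=\tau}x_\bj^r\asymp n^q\qquad(r=1,2,3).
\end{equation}
For $r=2$ this follows from \eqref{reg}. The other cases follow from $x_\bj\le1$ and Jensen's inequality.

Let $M=M_{kl}=\|\theta\|^m\|\Lambda^{-1}\beta_{kl}\|$, so that $c\le M\le C/\kappa$ and $\|y^{kl}\|=M\|\theta\|^{-m}$. Rescale to $y=n^{q/2}y^{kl}/\|y^{kl}\|$. By its definition, $y_\bj=x_\bj a(z_\bj)$ for a symmetric function $a$ on $[K]^q$. By \eqref{mom}, $\max|a|\asymp1$.

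We have $\M(\Q)y^{kl}=\Xi\beta_{kl}$. By \eqref{bisect}, coordinate $i$ of this vector is $\xi_1(i)\|v_k-v_l\|^2\asymp w_i$. Therefore
\begin{equation}\label{mean}
\sum_\bj\Q(i,\bj)y_\bj\asymp\nu/M .
\end{equation}
The coordinates in $V_l$ are negative. So some linear combination of the values $a(\tau)$, with positive coefficients of order one, is negative. Since $\max|a|\asymp1$, there is a type $\tau_0$ with $a(\tau_0)\le-c$.

\emph{The exponent.} Let
\[
F(t)=\frac1{q!}\sum_\bj\Q(i,\bj)(1-e^{-ty_\bj}),
\]
so that $\sup_{t\ge0}F=\theta_iJ_{kl}$. By \eqref{mean}, $F'(0)\asymp\nu/M$. The type $\tau_0$ and \eqref{mom} give $-F''\ge c\nu$ on $[0,\infty)$, while $-F''\le C\nu$ on bounded intervals. Hence the maximizer satisfies $t_*\asymp1/M$, and
\[
\theta_iJ_{kl}=F(t_*)\asymp\nu/M^2\ge cs_i\to\infty .
\]
Let $v_l^*=u_K(l)/u_1(l)$ be the last coordinate of $v_l$. Orthonormality of $u_1$ and $u_K$ gives
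\[
\sum_lu_1(l)^2(v_k^*-v_l^*)^2=1+(v_k^*)^2\ge1 .
\]
So some $l$ has $|v_k^*-v_l^*|\ge1$. Thus $\max_lM_{kl}\asymp1/\kappa$ for every $k$, and $I_i\asymp s_i$.

\emph{Proof of \eqref{ld1}.} Let $f$ range over the $q$-subsets of $[n]\setminus\{i\}$, and put $S=\sum_f\A(i,f)y_f$. Then $X_i\beta_{kl}/w_i$ equals $SM/\nu$ times a deterministic positive factor of order one. It is therefore enough to treat the events $S\le\pm\eps\nu/M$. Let
\[
\psi(t)=-\log\E e^{-tS}=-\sum_f\log\{1-\Q(i,f)(1-e^{-ty_f})\}.
\]
Only $O(n^{q-1})$ tuples $\bj$ contain $i$ or a repeated index. Uniformly for $0\le t\le C/M$, it follows that
\[
|\psi'(t)-F'(t)|\le C\tmax^m\nu t+C\nu/n=o(\nu/M),
\]
where we used $M/n\le C/(n\kappa)\to0$. Integrating gives $|\psi(t)-F(t)|=o(\nu/M^2)$. By Chernoff's bound,
\[
\PP(S\le\eps\nu/M)\le e^{t_*\eps\nu/M-\psi(t_*)}\le e^{-(1-C\eps-o(1))F(t_*)}.
\]
For the reverse bound, choose $t$ with $F'(t)=-2\eps\nu/M$. Then $0\le t\le C/M$. Consider the tilted law with density $e^{-tS+\psi(t)}$. Under it the hyperedges are still independent, and $S$ has mean $\psi'(t)=-(2\eps+o(1))\nu/M$ and variance at most $C\nu=o(\nu^2/M^2)$. So $S\in[-3\eps\nu/M,-\eps\nu/M]$ with tilted probability at least $1/2$. Changing measure back,
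\[
\PP(S\le-\eps\nu/M)\ge\tfrac12e^{-3t\eps\nu/M-\psi(t)}\ge e^{-(1+C\eps+o(1))F(t_*)}.
\]
The two events are nested, so these bounds prove \eqref{ld1}.

\emph{Proof of \eqref{ld2}.} Positivity of $\cP$ and $\xi_1$ gives $X_{i1}/w_i\ge c\nu^{-1}\sum_f\A(i,f)x_f$. Put $\mu=\frac1{q!}\sum_\bj\Q(i,\bj)\asymp\nu$. Since $xe^{-tx}\le1/t$, we have $\sum_f\Q(i,f)e^{-tx_f}\le C\nu/t$. Chernoff's bound with $t=\eps^{-1/2}$ yields
\[
\PP(X_{i1}\le\eps w_i)\le\exp\Big\{Ct\eps\nu-\sum_f\Q(i,f)(1-e^{-tx_f})\Big\}\le\exp\{-\mu+C\nu(\sqrt\eps+1/n)\}.
\]
The terms of type $\tau_0$ in $F$ are nonpositive, and they carry at least $c\nu$ of the mass $\mu$. Thus $I_i\le\mu-c\nu$, and \eqref{ld2} follows.
\end{proof}

We now prove the theorem. Write $\Sigma(x)=\sum_ie^{-xI_i}$. Since $\min_iI_i\to\infty$, we have $\Sigma(x')=o(\Sigma(x))$ for fixed $x'>x$. By monotonicity we may assume that $\alpha$ is smaller than the constant $c$ in \eqref{ld2}. Define
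\[
N_\pm=\#\big\{i:\min_{l\ne z_i}X_i\beta_{z_il}\le\pm\eps w_i\big\}.
\]
By \eqref{ld1}, we can fix $\eps$ so small that for large $n$,
\[
\E N_+\le K\Sigma(1-\alpha/2),\qquad \E N_-\ge\Sigma(1+\alpha/2).
\]

Call node $i$ \emph{exceptional} if
\[
X_{i1}\le\eps w_i,\quad\text{or}\quad\|X_i\|>uw_i,\quad\text{or}\quad\|(\hat\Xi O-X)_i\|>\eps'w_i .
\]
Here $\eps'=\eps/(2+2\max_{k,l}\|\beta_{kl}\|)$ and $u$ is a large constant. Let $N_0$ be the number of exceptional nodes. Use \eqref{ld2}, \eqref{lin}, and Theorem~\ref{thm:row} with a constant $b$ such that $bs_i\ge2I_i$. They give
\[
\E[1_\cI N_0]=O(\Sigma(1+\alpha))+n^{-4}.
\]

Since $\log T=o(s_{\min})$ and $T\le n$, \eqref{bad} shows that $T^2|B_{\eps''}|/n\to0$ in probability for every fixed small $\eps''$. By \eqref{centers}, $\max_k\|\hat v_k-v_k\|\to0$ in probability.

Let $i\in V_k$ be non-exceptional and put $x=(\hat\Xi O)_i$. Then $x_1\ge\eps w_i/2$ and $\|x\|\le2uw_i$. The ratio vector has norm at most $4u/\eps$, so it is not truncated for large $n$. By \eqref{bisect}, uniformly in such $i$,
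\[
\|\hat r_i-\hat v_l\|^2-\|\hat r_i-\hat v_k\|^2=x\beta_{kl}/x_1+o_{\PP}(1).
\]
If $|X_i\beta_{kl}|\ge\eps w_i$, the first term on the right has the sign of $X_i\beta_{kl}$ and absolute value at least $\eps/(4u)$. So the number of errors, with the centers labeled as above, lies between $N_--N_0$ and $N_++N_0$ with probability tending to one. This number is $o_{\PP}(n)$ and all communities have size of order $n$, so this labeling is the optimal permutation. Thus, with probability tending to one,
\[
N_--N_0\le\cL\le N_++N_0 .
\]

The variable $1_\cI(N_++N_0)$ is integer valued and has mean $o(\max\{1,\Sigma(1-\alpha)\})$. Markov's inequality gives the upper bound.

The lower bound is trivial when $\Sigma(1+\alpha)<1$, so assume $\Sigma(1+\alpha)\ge1$. Write $N_-=\sum_ih_i$, where the indicator $h_i$ depends only on the $m$-sets containing $i$. Expand each $h_i$ in the orthonormal basis of products of standardized hyperedge indicators. A nonconstant basis function occurs in at most $m$ of these expansions, because $i$ must belong to every $m$-set in the product. By Cauchy--Schwarz,
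\[
\operatorname{Var}N_-\le m\sum_i\operatorname{Var}h_i\le m\,\E N_- .
\]
Now $\E N_-\gg\Sigma(1+\alpha)\ge1$. Hence $N_-/\E N_-\to1$ and $N_0/\E N_-\to0$ in probability, and the lower bound follows. \qed

\subsection{Proof of Corollary~\ref{cor}}
A direct computation gives
\begin{equation}\label{symcore}
\M(\cP_p)\M(\cP_p)^\top=(1-p)^2I_K+\{p^2K^q+2p(1-p)\}\mathbf1\mathbf1^\top .
\end{equation}
So $u_1=\mathbf1/\sqrt K$, $\kappa_2=\dots=\kappa_K$, and all the $v_k$ have the same norm. The first coordinate of $\beta_{kl}$ vanishes, and $\Xi\Lambda^{-2}\beta_{kl}$ is a positive multiple of $\Pi(e_k-e_l)$. Hence $y^{kl}_\bj$ is a positive multiple of $1\{\bj\in V_k^q\}-1\{\bj\in V_l^q\}$. The claim follows from
\[
\sup_{t\ge0}\{1-e^{-t}+p(1-e^t)\}=(1-\sqrt p)^2 . \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $S$ consist of the $\lfloor n/(4K)\rfloor$ nodes with the smallest $\theta_i$. Assign the other nodes to the $K$ communities cyclically, in decreasing order of $\theta_i$. Their sums of $\theta_i^2$ differ between communities by at most $\tmax^2=O(\|\theta\|^2/n)$. The family consists of all ways to give labels in $\{1,2\}$ to the nodes of $S$. Every member is balanced, and the entries of $GG^\top$ are of order one, so \eqref{reg} holds. By \eqref{symcore}, $\kappa\asymp1-p$, and so $s_i\asymp(1-p)^2\theta_i\|\theta\|_1^q$ throughout the family.

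The loss between two members is their Hamming distance, since a nontrivial permutation mislabels at least $|S|$ nodes outside $S$. Replacing an estimate by the nearest member at most doubles its loss. So we may assume that the estimate is a member.

Changing the label of $i\in S$ changes only the laws of the $m$-sets $\{i\}\cup f$. Each has probability $\theta_i\theta_f$ or $p\theta_i\theta_f$, with $\theta_i\theta_f\le1/4$. The Hellinger affinity of these two Bernoulli laws is at least $1-(1-p)^2\theta_i\theta_f$. So the affinity between the two hypergraph laws is at least $e^{-Cs_i}$. With equal priors, a test errs with probability at least a quarter of the squared affinity. Under the uniform prior on the family, the risk is therefore at least $c\sum_{i\in S}e^{-Cs_i}$. Since $S$ holds the smallest $\theta_i$, this is at least $c(|S|/n)\sum_ie^{-Cs_i}$. \qed

\subsection{Proof of Proposition~\ref{prop:init}}
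Since $\|\Omega\|\le\Delta$, the hypothesis implies $\Delta\ge1$. Let $\cH$ be the set of nodes of degree above $41\Delta$. By \eqref{degtail}, $|\cH|\le n/\Delta$ with probability at least $1-e^{-40\Delta}$.

Let the superscript $\circ$ denote setting to zero all entries with an index in $\cH$. Then $\A^\circ-\Q=\W^\circ-(\Q-\Q^\circ)$. Theorem~\ref{thm:conc} and \eqref{diag} give, with probability at least $1-n^{-5}$,
\[
\|\W^\circ(\cdot,\cdot,\mathbf1,\dots,\mathbf1)\|\le C\sqrt\Delta+Cw^2\|\theta\|^mn^{(m-2)/2}\le C(\sqrt\Delta+\Delta/n).
\]
The tensor $\Q-\Q^\circ$ has at most $m|\cH|n^q$ nonzero entries, each at most $C\Delta/n^q$. Using its Frobenius norm, its contribution is at most $C\Delta\sqrt{|\cH|/n}\le C\sqrt\Delta$. The column space of $\Omega$ is that of $\Xi$, so Wedin's theorem gives Condition~\ref{cond}. Finally, $n\PP(\cI^c)$ is absorbed in \eqref{rate} because $s_i\le C\Delta$. \qed

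\section{Proofs for tensor concentration and power iteration}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:conc}}
Constants in this proof depend only on $m$. By multilinearity, it suffices to take $x_3,\dots,x_m\in\{\pm1\}^n$. The matrix $(\A-\E\A)(\cdot,\cdot,x_3,\dots,x_m)$ is symmetric. For each $S\subset[n]$, fix a $1/4$-net of the unit sphere of $\R^S$ with at most $9^n$ points. At the cost of a factor $2$, it suffices to take $x_1=x_2=x$ in the net belonging to the set of nodes of degree at most $d$. Over all sets $S$, there are at most $e^{Cn}$ choices of $(x,x_3,\dots,x_m)$.

Call a pair $(i,j)$ \emph{light} if $|x(i)x(j)|\le\sqrt d/n$, and \emph{heavy} otherwise. Split the multilinear form according to its first two indices.

\emph{Light pairs.} Their contribution is $\sum_e(\A_e-\E\A_e)a_e$, with $|a_e|\le C\sqrt d/n$ and variance at most $C\sum_{i,j}x(i)^2x(j)^2d/n\le Cd/n$. By Bernstein's inequality, its absolute value exceeds $t\sqrt d$ with probability at most $2e^{-ctn}$, for $t\ge1$. A union bound with a large constant $t$ handles all choices, with failure probability at most $n^{-5}/2$.

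\emph{Heavy pairs.} The contribution of $\E\A$ is at most
\[
C\frac dn\sum_{\text{heavy}}|x(i)x(j)|\le C\sqrt d\sum_{i,j}x(i)^2x(j)^2=C\sqrt d .
\]
Let $N_{ij}$ count the hyperedges containing both $i$ and $j$, with $N_{ii}=0$. The contribution of $\A$ is at most $C\sum_{\text{heavy}}N_{ij}|x(i)x(j)|$. This bound no longer involves $x_3,\dots,x_m$.

Let $\phi(t)=t\log(e/t)$, which increases on $[0,1]$. For nonempty sets $S,S'$, put
\[
N(S,S')=\sum_{i\in S,\,j\in S'}N_{ij},\qquad \mu=d|S||S'|/n,\qquad \ell=n\phi(|S|/n)+n\phi(|S'|/n).
\]
Then $N(S,S')$ is at most $m^2$ times a sum of independent Bernoulli variables of mean at most $\mu$. By \eqref{chern}, applied at the minimizing $R$,
\begin{equation}\label{disc}
N(S,S')\le m^2\min_{R\ge2}\big(eR\mu+5\ell/\log R\big)
\end{equation}
with probability at least $1-e^{-5\ell}$. There are at most $e^\ell$ pairs of sets with the given sizes, and $\ell\ge2\log(en)$. So \eqref{disc} holds for all $S,S'$ with probability at least $1-n^{-5}/2$.

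For integers $a$, let $S_a=\{i:2^{a-1}<\sqrt n|x(i)|\le2^a\}$ and $\alpha_a=4^a|S_a|/n$. Then $\sum_a\alpha_a\le4$. It remains to sum
\[
c_{ab}=2^{a+b}N(S_a,S_b)/n
\]
over $a\ge b$ with $2^{a+b}\ge\sqrt d$.

First suppose $2^{a-b}\ge\sqrt d$. The nodes of $S_a$ have degree at most $d$, so $c_{ab}\le md\alpha_a2^{b-a}$. These terms sum to $O(\sqrt d)$.

Otherwise put $j=a+b-\log_2\sqrt d\ge0$ and $k=\log_2\sqrt d-(a-b)>0$. Then $2b=j+k>0$, so $a\ge b\ge1$. With $\alpha_a'=\alpha_a+4^{-a}$, monotonicity of $\phi$ gives $\phi(|S_a|/n)\le Ca4^{-a}\alpha'_a$, and likewise for $b$. Use \eqref{disc} with $R=2^{1+j}$:
\begin{align*}
c_{ab}&\le C\Big(\sqrt d\,\alpha_a\alpha_b+\frac{a2^{b-a}\alpha_a'}{1+j}+\frac{b2^{a-b}\alpha_b'}{1+j}\Big)\\
&\le C\sqrt d\,\big(\alpha_a\alpha_b+2^{b-a}\alpha_a'+(1+k)2^{-k}\alpha_b'\big).
\end{align*}
The second line uses $a\le j+\log_2\sqrt d$ and $b\le j+k$. Sum the second term over $b\le a$ first, and the third term over $a$ first. Since $\sum_{a\ge1}\alpha'_a\le5$, the total is $O(\sqrt d)$. \qed

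\subsection{Reg-HOOI as a contraction}\label{sec:contr}
This subsection is deterministic. For a symmetric tensor $\N$, define
\[
\|\N\|_w=\sup\big\{|\N(x_1,\dots,x_m)|:\ \|x_r\|\le1\text{ for all }r,\ \|x_r\|_\infty\le w\text{ for }r\ge3\big\}.
\]
For flat $U,U'$,
\begin{equation}\label{Zlip}
\|Z_\N(U)\|_F\le C\|\N\|_w,\qquad \|Z_\N(U)-Z_\N(U')\|_F\le C\|\N\|_w\|U-U'\|_F .
\end{equation}
For the second bound, replace the Kronecker factors one at a time. In each term, the output direction and the difference use the two unrestricted arguments of $\|\cdot\|_w$.

Call $U$ \emph{admissible} if it is flat, has orthonormal columns, and $\sigma_K(\Xi^\top U)\ge\omega/2$. Put $P_\perp=I_n-\Xi\Xi^\top$. The next lemma describes one SVD step. Its bounds do not involve the condition number $\kappa_1/\kappa$.

\begin{lemma}\label{lem:svd}
Let $U$ be admissible and $\|Z\|_F\le\tau\lambda$, with $\tau\le c$. The leading $K$-dimensional left singular space of $Y=Z_\Q(U)+Z$ is the column space of $\Xi+E$, where $E=\Psi(U,Z)$ has the form
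\[
E=P_\perp Z\Gamma,\qquad \|\Gamma\|\le C/\lambda,\qquad \|\Gamma-H\Lambda^{-1}\|\le C(\|U-\Xi\|_F+\tau)/\lambda .
\]
If $(U',Z')$ satisfies the same assumptions, then
\[
\|\Psi(U,Z)-\Psi(U',Z')\|_F\le C\|Z-Z'\|_F/\lambda+C\tau\|U-U'\|_F .
\]
\end{lemma}
\begin{proof}
By \eqref{svd}, $Z_\Q(U)=\Xi\Lambda H^\top(\Xi^\top U)^{\otimes q}$ has rank $K$ and $K$th singular value at least $(\omega/2)^q\lambda$. So the leading singular space of $Y$ is well defined. Its projector $\hat P$ satisfies $\|(I_n-\hat P)Z_\Q(U)\|\le2\|Z\|$, whence $\|(I_n-\hat P)\Xi\|\le C\tau$. The space is therefore spanned by $\Xi+E$ for a unique $E$ with $\Xi^\top E=0$, and $\|E\|_F\le C\tau$. Define
\begin{align*}
J&=Y^\top\Xi\Lambda^{-1}=(U^\top\Xi)^{\otimes q}H+Z^\top\Xi\Lambda^{-1},\\
V&=Y^\top(\Xi+E)\Lambda^{-1}=J+Z^\top E\Lambda^{-1}.
\end{align*}
For small $\tau$, the matrices $J$, $V$ and $(J^\top V)^{-1}$ have norm at most $C$.

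The column space of $\Xi+E$ is invariant under $YY^\top$, so it contains the columns of $YV$. Hence
\[
YV=(\Xi+E)\Xi^\top YV=(\Xi+E)\Lambda J^\top V .
\]
Thus $\Xi+E=Y\Gamma$ with $\Gamma=V(J^\top V)^{-1}\Lambda^{-1}$. Applying $P_\perp$ gives $E=P_\perp Z\Gamma$.

For a second pair $(U',Z')$, the formulas for $J$ and $V$ give
\[
\lambda\|\Gamma-\Gamma'\|\le C\big(\|U-U'\|_F+\|Z-Z'\|_F/\lambda+\tau\|E-E'\|_F\big).
\]
The pair $(\Xi,0)$ has $E'=0$ and $\Gamma'=H\Lambda^{-1}$, which proves the bound on $\Gamma-H\Lambda^{-1}$. In general,
\[
\|E-E'\|_F\le C\|Z-Z'\|_F/\lambda+\tau\lambda\|\Gamma-\Gamma'\| .
\]
Substitute the previous display, and move the term $C\tau^2\|E-E'\|_F$ to the left.
\end{proof}

Next we treat the regularization. Let $\orth(Y)=Y(Y^\top Y)^{-1/2}$. For a small absolute constant $c_0$, put
\[
\mathcal B=\{E:\Xi^\top E=0,\ \|E\|_F\le c_0\},\qquad U(E)=\orth(\clip(\orth(\Xi+E))).
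\]
In Frobenius norm, $\clip$ is $1$-Lipschitz, and it fixes $\Xi$ by \eqref{geom} and \eqref{tune}. The map $\orth$ is Lipschitz, with an absolute constant, on $\{Y:\|Y-\Xi\|_F\le1/2\}$. So for $E,E'\in\mathcal B$, the matrix $U(E)$ is admissible and
\begin{equation}\label{Ulip}
U(0)=\Xi,\qquad \|U(E)-U(E')\|_F\le C\|E-E'\|_F,\qquad \|U(E)_i\|\le C\|\Xi_i+E_i\| .
\end{equation}

Suppose that $\|\N\|_w\le\bar\eta\lambda$ with $\bar\eta\le c$, and define
\[
\Phi_\N(E)=\Psi\big(U(E),Z_\N(U(E))\big).
\]
By \eqref{Zlip}, \eqref{Ulip} and Lemma~\ref{lem:svd}, on $\mathcal B$ we have
\begin{equation}\label{contr}
\|\Phi_\N(E)\|_F\le C\bar\eta,\qquad \|\Phi_\N(E)-\Phi_\N(E')\|_F\le C\bar\eta\|E-E'\|_F .
\end{equation}
So $\Phi_\N$ has a unique fixed point $E_\N\in\mathcal B$, and $\|E_\N\|_F\le C\bar\eta$.

\begin{lemma}\label{lem:loo}
Let $\|\N\|_w\le\bar\eta\lambda$ with $\bar\eta\le c$. Obtain $\N'$ from $\N$ by setting to zero all entries with an index equal to $i$. Put $U'=U(E_{\N'})$ and $y=Z_\N(U')_i$. Then
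\[
\|(E_\N)_i-yH\Lambda^{-1}\|\le C\bar\eta\,(w_i+\|y\|/\lambda).
\]
\end{lemma}
\begin{proof}
Since $\|\N'\|_w\le\|\N\|_w$, the fixed point $E'=E_{\N'}$ exists. Row $i$ of $Z_{\N'}(U')$ is zero. Lemma~\ref{lem:svd} then gives $E'_i=-\Xi_i\Xi^\top Z_{\N'}(U')\Gamma'$, which has norm at most $C\bar\eta w_i$. By \eqref{Ulip}, $\|U'_i\|\le Cw_i$.

Let $U''$ be $U'$ with row $i$ set to zero. Row $i$ of $Z_\N(U')-Z_{\N'}(U')$ is $y$. Its other rows agree with those of $Z_\N(U')-Z_\N(U'')$. By \eqref{Zlip}, its Frobenius norm is at most $\|y\|+C\bar\eta\lambda w_i$. With $E=E_\N$, it follows that
\begin{align*}
\|E-E'\|_F&\le\|\Phi_\N(E)-\Phi_\N(E')\|_F+\|\Phi_\N(E')-\Phi_{\N'}(E')\|_F\\
&\le\tfrac12\|E-E'\|_F+C(\|y\|/\lambda+\bar\eta w_i).
\end{align*}
Let $Z=Z_\N(U(E))$. By \eqref{Zlip}, \eqref{Ulip} and the last display, $\|Z_i-y\|\le C\bar\eta(\|y\|+\lambda w_i)$. Finally, Lemma~\ref{lem:svd} gives
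\[
E_i=Z_i\Gamma-\Xi_i\Xi^\top Z\Gamma,\qquad \|\Gamma-H\Lambda^{-1}\|\le C\bar\eta/\lambda,\qquad \|Z\Gamma\|\le C\bar\eta .
\]
These bounds prove the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:row}}
By \eqref{sizes}, we can choose $L=41+Cb$ such that
\begin{equation}\label{Lchoice}
ne^{-L\Delta/4}\le\sum_ie^{-bs_i}.
\end{equation}
By \eqref{lin}, we can choose $u=C(1+b)\ge1$ such that $\PP(\|g_i\|>u\lambda w_i)\le Ce^{-bs_i}$. Put $\bar\eta=C\sqrt L\,\eta$ for a large $C$. With suitable constants, the hypothesis on $\rho_n$ makes $Lu\rho_n/\eps$ smaller than any constant required below. It also gives $\eps\log(1+\eps/\bar\eta^2)\ge C'b$, for a constant $C'$ as large as required.

\medskip\noindent\emph{Step 1: High-degree nodes.}
Let $\cH$ be the set of nodes of degree above $L\Delta$. Obtain $\W^\circ$ from $\W$ by setting to zero all entries with an index in $\cH$. By Theorem~\ref{thm:conc} with $d=L\Delta$, and by \eqref{diag}, we have $\|\W^\circ\|_w\le\bar\eta\lambda$ with probability at least $1-n^{-5}$. To measure the removed part, put
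\[
R_i=\sum_\bj(\A+\Q)(i,\bj)\,1\{(i,\bj)\text{ has an index in }\cH\},\qquad
\zeta=\frac{w^q}{\lambda}\Big(\sum_iR_i^2\Big)^{1/2}.
\]
For every flat $U$, the entries of $U^{\otimes q}$ are at most $Cw^q$ in absolute value. Therefore
\begin{equation}\label{hub}
\|Z_\W(U)-Z_{\W^\circ}(U)\|_F\le C\lambda\zeta .
\end{equation}

By \eqref{degtail}, a given node is in $\cH$ with probability at most $e^{-L\Delta}$, even conditionally on the presence of one given hyperedge. So $\E R_i\le2m\Delta e^{-L\Delta}$. Also $R_i\le q!\deg(i)+\Delta$, so $\E R_i^3\le C\Delta^3$. By Cauchy--Schwarz, $\E R_i^2\le C\Delta^2e^{-L\Delta/2}$. Since $w^q/\lambda\le w\eta/\sqrt\Delta$, we obtain
\begin{equation}\label{zeta}
\E\zeta^2\le Cnw^2\eta^2\Delta e^{-L\Delta/2}.
\end{equation}
Define the event
\[
\mathcal E=\{\|\W^\circ\|_w\le\bar\eta\lambda,\ \ \zeta\le\eta,\ \ w^2|\cH|\le\eta^2\}.
\]
Markov's inequality and \eqref{sizes} give $\PP(\mathcal E^c)\le n^{-5}+Ce^{-L\Delta/4}$. By \eqref{Lchoice}, the contribution of $\mathcal E^c$ is within the claimed bound. So is the number of nodes with $s_i<1$, which is at most $e^b\sum_ie^{-bs_i}$. It remains to count nodes with $s_i\ge1$ on $\mathcal E\cap\cI$. On this event put $E^\circ=E_{\W^\circ}$.

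\medskip\noindent\emph{Step 2: The iterates follow the trimmed fixed point.}
At most $K/\delta^2$ rows of $\hat\Xi^{(0)}$ are changed by $\clip$. The corresponding rows of $\Xi$ form a matrix of norm at most $C_1K/C_0\le\omega/2$. Therefore $\sigma_K(\Xi^\top\clip(\hat\Xi^{(0)}))\ge\omega/2$. Also $\|\clip(\hat\Xi^{(0)})\|\le1$. It follows that the first regularized matrix is admissible.

The maps $\clip$ and $\orth$ commute with right multiplication by orthogonal matrices. Such a multiplication of $U$ does not change the left singular vectors of $\M(\A)U^{\otimes q}$. By Lemma~\ref{lem:svd}, \eqref{hub} and induction, $\hat\Xi^{(t)}$ therefore has the same column space as $\Xi+E^{(t)}$ for $t\ge1$, where
\[
\|E^{(t)}\|_F\le C\bar\eta,\qquad E^{(t+1)}=\Psi\big(U(E^{(t)}),Z_\W(U(E^{(t)}))\big).
\]
The same lemma gives $\|E^{(t+1)}-\Phi_{\W^\circ}(E^{(t)})\|_F\le C\zeta$. By \eqref{contr}, the last iterate $\hat E=E^{(t_{\max})}$ satisfies
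\begin{equation}\label{track}
\|\hat E-E^\circ\|_F\le(C\bar\eta)^{t_{\max}}+C\zeta .
\end{equation}

Let $\underline w$ be the smallest $w_i$ among nodes with $s_i\ge1$. Since $s_i$ is proportional to $w_i$, \eqref{sizes} gives $\underline w\ge cw/\Delta$. We also have $\underline w\ge cn^{-m}$. To see this, let $\theta_j$ be the $m$th largest parameter in $V_1$. Then $nw_j^2\ge d_1^2-mw^2\ge c$. Moreover $\theta_j\le1$, because the product of the $m$ largest parameters in $V_1$ is a probability. So $\|\theta\|\le C\sqrt n$, and $\underline w\ge w^q/(\kappa\lambda)\ge cn^{-m}$.

Since $t_{\max}\ge\log n$ and $\bar\eta\le c\eps$, the first term in \eqref{track} is at most $\eps\underline w/6$. Hence the number of nodes with $s_i\ge1$ that violate
\begin{equation}\label{third1}
\|(\hat E-E^\circ)_i\|\le\eps w_i/3
\end{equation}
is at most $C\zeta^2/(\eps\underline w)^2$. By \eqref{zeta}, this quantity has mean at most
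\[
C\eps^{-2}n\Delta^3e^{-L\Delta/2}\le C\eps^{-2}ne^{-L\Delta/4}.
\]

\medskip\noindent\emph{Step 3: Leaving out one node.}
Delete all hyperedges containing $i$, and let $\cH^{(i)}$ be the set of nodes whose remaining degree exceeds $L\Delta$. Obtain $\W^{(i)}$ from $\W$ by setting to zero all entries with an index in $\cH^{(i)}\cup\{i\}$. If $\|\W^{(i)}\|_w\le\bar\eta\lambda$ and $w^2|\cH^{(i)}|\le\eta^2$, let $U^{(i)}$ be $U(E_{\W^{(i)}})$ with the rows in $\cH^{(i)}$ set to zero. Otherwise let $U^{(i)}=\Xi$.

In both cases $U^{(i)}$ is flat and $\|U^{(i)}-\Xi\|_F\le C\bar\eta$. It is independent of the hyperedges containing $i$. Put $f_i=Z_{\A-\E\A}(U^{(i)})_i-g_i$. Lemma~\ref{lem:row}, applied conditionally on $U^{(i)}$, gives
\[
\PP(\|f_i\|>\eps\lambda w_i/4)\le C\exp\{-cs_i\eps\log(1+\eps/\bar\eta^2)\}\le Ce^{-bs_i}.
\]

Call $i$ \emph{regular} if $\|f_i\|\le\eps\lambda w_i/4$, $\|g_i\|\le u\lambda w_i$, and no hyperedge containing $i$ meets $\cH$. The last requirement fails with probability at most $\E R_i$. So the expected number of irregular nodes is at most $C\sum_ie^{-bs_i}$.

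Let $i$ be regular and let $\mathcal E$ hold. Then $i\notin\cH$ and $\cH^{(i)}=\cH$. So $\W^{(i)}$ is the tensor $\N'$ of Lemma~\ref{lem:loo} for $\N=\W^\circ$, and the vector $y$ of that lemma equals $Z_\W(U^{(i)})_i$. By \eqref{diag}, $\|y-g_i-f_i\|\le C\eta\lambda w_i$. Lemma~\ref{lem:loo} and \eqref{lin} now give
\begin{equation}\label{third2}
\|(\Xi+E^\circ-X)_i\|\le\|f_i\|/\lambda+C\bar\eta uw_i\le\eps w_i/3,\qquad \|X_i\|\le Cuw_i .
\end{equation}

\medskip\noindent\emph{Step 4: The choice of basis.}
Since $n$ is large, $t_{\max}\ge2$. The last SVD is thus applied to $Y=Z_\Q(U)+Z_\W(U)$, where we may take $U=U(E^{(t_{\max}-1)})$. This matrix has orthonormal columns and $\|U-\Xi\|_F\le C\bar\eta$. The singular values of $\Xi^\top U$ therefore lie in $[1-C\bar\eta^2,1]$, and $\Xi^\top U$ is within $C\bar\eta^2$ of an orthogonal matrix $O_1$. Hence
\[
\|Y-\Xi\Lambda H^\top O_1^{\otimes q}\|\le C\|\theta\|^m(\bar\eta^2+\kappa\bar\eta).
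\]
The second matrix has leading left singular vector $\xi_1$ and singular value gap $\|\theta\|^m(\kappa_1-\kappa_2)$. By Wedin's theorem, $\hat\xi_1$ is within $CL\rho_n$ of $\pm\xi_1$.

Now $\hat\Xi=(\Xi+\hat E)S$ with $S=\Xi^\top\hat\Xi$. The matrix $S$ is within $C\bar\eta^2$ of an orthogonal matrix, whose first column is within $CL\rho_n$ of $\pm e_1$. A plane rotation through an angle of at most $CL\rho_n$ moves that column to $\pm e_1$. By the definition of $O$, we get $\|SO-I_K\|\le CL\rho_n$. For a node satisfying \eqref{third1} and \eqref{third2}, it follows that
\[
\|(\hat\Xi O-\Xi-\hat E)_i\|\le CL\rho_n\|(\Xi+\hat E)_i\|\le CL\rho_nuw_i\le\eps w_i/3 .
\]
Adding the three bounds gives $\|(\hat\Xi O-X)_i\|\le\eps w_i$. The nodes and the event excluded in Steps 1--3 contribute at most $C\eps^{-2}e^b\sum_ie^{-bs_i}+n^{-4}$ in expectation. \qed

\end{document}
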